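# The Minimal Thalamus for Selective Inhibition and Recruitment of Sparse Patterns in Linear-Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thalamus is much smaller than the cortex whose activity it regulates. We determine how small it can be in a linear-threshold model where all control passes through it. The task is to drive $n$ cortical nodes to any unsaturated pattern with at most $k<n/2$ active nodes, after the loss of any $f$ thalamic nodes. The cortex may be unstable, and only bounds on its weights, inputs and timescales are known. We prove that the minimum number of thalamic nodes is exactly $2(k+f)$. It is attained, with global exponential convergence, by an inhibitory circuit that acts against a sufficiently large tonic excitation and receives a constant cue depending only on the pattern and the lesion. The lower bound allows time-varying cues and holds for each individual cortex with $2k+1$ weakly coupled nodes. If the thalamic input to each cortical node must be bounded independently of $n$ and $k$, then order $k\log(n/k)$ nodes are necessary. For a suitable such bound, $O(k\log(n/k)+kf)$ nodes suffice, with no knowledge of the lesion, provided the thalamus is faster than the cortex by a factor set by the weight bound.

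## I. Introduction

Selective attention requires the brain to recruit a few neuronal populations and silence many others. The populations to be recruited change from one task to the next, while the wiring that selects them stays the same. The thalamus is well placed to perform this selection, since it is reciprocally connected with regions at all levels of the cortical hierarchy. It is also a bottleneck, with far too few neurons to devote one to each cortical neuron.

This raises a quantitative question: how many thalamic populations are needed to select and stabilize cortical activity? Our goal is to answer it, and to understand how the answer depends on the admissible strength of the inhibition and on the damage that the circuit must tolerate.

*Literature Review:* Nozari and Cortés [1], [2] formulated selective attention as a control problem for linear-threshold networks. McCreesh and Cortés [3], whose work is our starting point, extended the framework to hierarchical and star-connected thalamocortical networks; see also the survey [4]. They showed that the thalamus can act as a failsafe for corticocortical connections, and observed in simulations that it lowers control magnitude and convergence time. An analytical characterization of robustness and performance was left open. In [3], inhibition is produced by external controls applied to the individual layers. These controls are wired for one fixed task, and there are at least as many of them as inhibited nodes. They use the synaptic weights, and the task-relevant dynamics must already be stable.

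Low-rank thalamic control of linear cortical dynamics is studied in [5], and minimum sets of control nodes for leaky-ReLU networks in [6]. For linear-threshold networks, Lyapunov diagonal stability was recently shown to imply global exponential stability [7], while total Hurwitzness does not [8]. Both properties pass to subnetworks, so no thalamus can confer them on a network whose cortex lacks them.

The static geometry that we use has a long history. The count $2k$ is that of neighborly polytopes [9] and nonnegative sparse recovery [10], and the cost of two extra vectors per deletion also goes back to Gale [9]. Radon-type and packing bounds for selecting $k$ items with a linear threshold appear in work on retrieval [11]–[13]. Sparse recovery with expander graphs is developed in [14], [15]. Neural circuits for sparse reconstruction [16], including circuits with few inhibitory neurons [17], have recurrent weights designed for that purpose. Here the recurrent weights are unknown and may be destabilizing.

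*Statement of Contributions:* We consider a cortex of $n$ nodes with arbitrary topology and with known bounds on its weights, inputs and timescales. It receives a uniform tonic excitation, and the only control is a cue delivered to the thalamus. Our first contribution is a criterion for global exponential convergence through a saturating proportional-integral thalamic loop. It requires no stability property of the cortex or of its task-relevant part.

Our second and main contribution is that exactly $2(k+f)$ thalamic nodes are needed to recruit all unsaturated patterns with at most $k<n/2$ active nodes after any $f$ thalamic lesions, when the cue may depend on the lesion (Corollary V.5). This number does not depend on the size of the cortex, its number of layers, or the thalamic timescale.

The minimal circuit needs inhibition that grows with $n$. Our third contribution is a circuit of size $O(k\log(n/k)+kf)$ whose control magnitude is independent of $n$, $k$ and $f$, assuming a sufficiently fast thalamus (Theorem VI.1). This size has optimal order when $f=O(\log(n/k))$. The cue is an affine function of the pattern and does not depend on the lesion. Down to any accuracy fixed in advance, the error decays at half the best possible worst-case rate.

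## II. Neuroscientific Background

We briefly describe the observations that motivate the model.

*Sparse Task-Relevant Activity:* a given stimulus typically activates a small fraction of cortical neurons [18]. We therefore bound the number of task-relevant nodes, but allow them to lie anywhere in the cortex.

*Thalamocortical Loops:* cortical regions excite the thalamus, which projects back to the cortex [19] and strongly engages feedforward inhibition there [20]. As in [3], we model the net thalamic effect as inhibitory. Such a thalamus can recruit a node only by releasing it from inhibition, which is why the model includes a tonic excitation.

*Top-Down Cues:* prefrontal regions bias thalamic activity during attention [21]. We represent this signal as an input to the thalamus, which should specify the desired pattern without encoding the cortical synapses.

## III. Problem Setup

We write $[\cdot]_0^m$ for componentwise projection onto $[0,m]$, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Inequalities between vectors or matrices are componentwise. For an index set $S$, $S^c$ is its complement, $\mathbf 1_S$ is its indicator vector, and $v_S$ and $A_S$ are the corresponding entries of a vector $v$ and rows of a matrix $A$.

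### A. Network Modeling

We stack all cortical layers in one vector $x\in[0,1]^n$, with firing rates normalized by their saturation levels. The thalamus has $p$ nodes and state $x_T\in[0,m_T]$, where $m_T\in\mathbb R^p_{>0}$. The dynamics are

$$
\begin{aligned}
D\dot x&=-x+[Wx+c+h\mathbf 1-Bx_T]_0^1,\\
\tau_T\dot x_T&=-x_T+[W_Tx_T+Cx+u]_0^{m_T}.
\end{aligned}\tag{1}
$$

Here $D=\operatorname{diag}(\tau_1,\dots,\tau_n)$ contains the cortical timescales, $c$ is the background input, $h$ is the tonic excitation, and $u$ is the *cue*. The state space is forward invariant.

A *cortex* is a triple $(W,c,D)$. For a given $\tau_T>0$, a *thalamus* of size $p$ is a choice of $(B,C,W_T,m_T,h)$. It is *inhibitory* if $B\ge0$ and $C\ge0$. Its *control magnitude* is

$$U=\big\||B|\,m_T\big\|_\infty ,$$

which bounds the input that any cortical node can receive from thalamic nodes. A *lesion* is a set $F$ of thalamic nodes whose rates are clamped to zero.

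### B. Interconnection Topology and Uncertainty

Throughout, $k\ge1$, $f\ge0$ and $n\ge2k+1$. The target patterns are

$$\mathcal X_k=\{x^*\in[0,1)^n : x^*\text{ has at most }k\text{ nonzero entries}\}.$$

The support of $x^*$ is the task-relevant set. Given $L,\theta\ge1$, let $\mathcal C$ be the class of cortices satisfying

$$1\le\tau_i\le\theta,\qquad \|W\|\le L,\qquad \|Wx^*+c\|_\infty\le L\quad\forall x^*\in\mathcal X_k.\tag{2}$$

After a choice of time unit, every cortex satisfies (2) for some $L$ and $\theta$. In particular, multistable and oscillatory cortices are allowed. The hierarchical and star-connected topologies of [3] correspond to block-tridiagonal and block-diagonal $W$.

### C. Problem Statement

We state a strong requirement, which our constructions meet, and a weak one, for which we prove lower bounds.

A thalamus is *$(k,f)$-universal* if, for every $x^*\in\mathcal X_k$ and every lesion $F$ with $|F|\le f$, there is one constant cue such that, for every cortex in $\mathcal C$ and every initial condition,

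$$\|x(t)-x^*\|\le C_0\exp(-\lambda t),\qquad t\ge0.\tag{3}$$

The constants $C_0,\lambda>0$ may depend on the cortex, target and lesion, but not on the initial condition. Property (3) includes both the inhibition of task-irrelevant nodes and the recruitment of task-relevant ones.

A thalamus is *$(k,f)$-adequate* for a given cortex if, for every such $x^*$ and $F$, some measurable cue $u(t)$ and some initial condition give $x(t)\to x^*$.

A universal thalamus is adequate for every cortex in $\mathcal C$. We seek the smallest size of a universal thalamus, with and without a bound on $U$.

## IV. Regulation Through a Thalamic Loop

This section establishes the convergence result used by both constructions.

### A. Closed-Loop Dynamics and Equilibria

Fix a cortex in $\mathcal C$ and a target $x^*\in\mathcal X_k$ with support $S$, and let $e=x-x^*$. Consider

$$
\begin{aligned}
D\dot x&=-x+[v]_0^1,\qquad v=Wx+c+h\mathbf 1-Py-Qz+\delta(t),\\
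\tau_P\dot y&=-y+[y^*+gP^\top e]_0^{m_y},\\
\tau_T\dot z&=-z+[z+\kappa Q^\top e]_0^{m_z},
\end{aligned}\tag{4}
$$

with $g,\kappa>0$, $y,y^*\in[0,m_y]$ and $z\in[0,m_z]$. We call $y$ the *proportional* nodes and $z$ the *integrating* nodes; the latter may be absent. The term $\delta(t)=\delta_0\exp(-t/\tau_T)$, with $\delta_0$ in a fixed bounded set, accounts for thalamic nodes that the cue has switched off. We assume

$$0<\tau_P\le\frac1{8L},\qquad \kappa\|Q\|^2\le\min\Big\{1,\frac{\tau_T}{4\theta}\Big\}.\tag{5}$$

Define $K=2\theta L^2$ and

$$
\begin{gathered}
\tilde y=y-y^*,\qquad \sigma=P^\top e,\qquad s=s(\sigma)=[y^*+g\sigma]_0^{m_y}-y^*,\\
a=a(z)=(W-I)x^*+c+h\mathbf 1-Py^*-Qz .
\end{gathered}
$$

Then $\tau_P\dot y=s-\tilde y$, $\|s\|^2\le g\,\sigma^\top s$, and

$$v=x^*+a+We-P\tilde y+\delta.\tag{6}$$

When $\delta=0$, the point $(x^*,y^*,z)$ is an equilibrium exactly when $z$ belongs to the polytope

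$$Z=\{z\in[0,m_z] : a_S(z)=0,\ a_{S^c}(z)\le0\}.$$

### B. Stability Conditions

Let $\nu=v-[v]_0^1$. Projection gives $\nu_i([v_i]_0^1-\xi)\ge0$ for every $\xi\in[0,1]$. Taking $\xi=x_i$ and $\xi=x_i^*$ yields

$$\nu_i\dot e_i\ge0,\qquad \nu_i(e_i+\tau_i\dot e_i)\ge0.\tag{7}$$

Set $\beta=\tau_P(\theta+\tau_P)$, so that $\beta\le\theta/(4L)$, and define

$$
\begin{aligned}
\Phi&=\sum_j\int_0^{\sigma_j}s_j(\xi)\,d\xi,\\
\Gamma&=\sum_i\frac{(v_i-x_i)^2-\nu_i^2}{2\tau_i}=\tfrac12\dot e^\top D\dot e+\nu^\top\dot e,\\
V_0&=\tfrac12e^\top(\theta I+D)e+(\theta+\tau_P)\Phi-\tau_P\sigma^\top\tilde y-\theta a^\top e+\beta\Gamma .
\end{aligned}
$$

These functions are continuously differentiable along solutions, with $0\le\Phi\le g\|\sigma\|^2/2$ and $\Gamma\ge\|\dot e\|^2/2$. The function $\Gamma$ is the gap function used in [7], and is related to the passivity argument of [22]. Its derivative contains $\dot e^\top(W-I)\dot e$, which has no sign for a general cortex. We therefore combine it with a Popov-type multiplier [23].

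**Lemma IV.1 (Dissipation inequality for an arbitrary cortex):** *Under (5), solutions of (4) satisfy*

$$\dot V_0\le a^\top e-\sigma^\top s+(K-1)\|e\|^2-\frac\beta\theta\Gamma+O(\|\delta\|),\tag{8}$$

*where the implied constant is independent of time and of the initial condition.*

*Proof.* Since $\tau_i\le\theta$, the inequalities (7) give $(e+\theta\dot e)^\top\nu\ge0$. By (6),

$$\nu=a+We-P\tilde y+\delta-(e+D\dot e).$$

The following identities hold, the last because $\tilde y=s-\tau_P\dot y$ and $\dot\Phi=\dot\sigma^\top s$:

$$
\begin{aligned}
(e+\theta\dot e)^\top(e+D\dot e)&=\|e\|^2+\theta\dot e^\top D\dot e+\tfrac{d}{dt}\big[\tfrac12e^\top(\theta I+D)e\big],\\
(e+\theta\dot e)^\top a&=a^\top e-\theta e^\top\dot a+\tfrac d{dt}\big[\theta a^\top e\big],\\
(e+\theta\dot e)^\top P\tilde y&=\sigma^\top s-\beta\dot\sigma^\top\dot y+\tfrac d{dt}\big[(\theta+\tau_P)\Phi-\tau_P\sigma^\top\tilde y\big].
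\end{aligned}
$$

Substitute them in $(e+\theta\dot e)^\top\nu\ge0$. Since $\tau_i\ge1$ and $e,\dot e$ are bounded,

$$
\begin{aligned}
\tfrac d{dt}(V_0-\beta\Gamma)\le{}& a^\top e-\sigma^\top s-\|e\|^2+\beta\dot\sigma^\top\dot y\\
&+(e+\theta\dot e)^\top We-\theta\|\dot e\|^2-\theta e^\top\dot a+O(\|\delta\|).
\end{aligned}\tag{9}
$$

Next, $\frac d{dt}\frac12\nu_i^2=\nu_i\dot v_i$ and $v_i-x_i=\nu_i+\tau_i\dot e_i$. Using (6) and (7),

$$
\begin{aligned}
\dot\Gamma&=\dot e^\top\dot v-\|\dot e\|^2-\nu^\top D^{-1}\dot e\\
&\le L\|\dot e\|^2-\dot\sigma^\top\dot y+\dot e^\top\dot a-\Gamma/\theta+O(\|\delta\|).
\end{aligned}\tag{10}
$$

Adding $\beta$ times (10) to (9) cancels the term $\dot\sigma^\top\dot y$. It remains to show that

$$\mathcal R=(e+\theta\dot e)^\top We-(\theta-\beta L)\|\dot e\|^2+(\beta\dot e-\theta e)^\top\dot a$$

is at most $K\|e\|^2$. Projection is nonexpansive, so $\tau_T\|\dot z\|\le\kappa\|Q\|\|e\|$. Hence $\|\dot a\|\le\|e\|/(4\theta)$ by (5), and

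$$
\begin{aligned}
\mathcal R&\le\big(L+\tfrac14\big)\|e\|^2+\big(\theta L+\tfrac1{16}\big)\|e\|\|\dot e\|-\tfrac34\theta\|\dot e\|^2\\
&\le\Big(L+\tfrac14+\frac{(\theta L+1/16)^2}{3\theta}\Big)\|e\|^2\le K\|e\|^2.\qquad\blacksquare
\end{aligned}
$$

**Theorem IV.2 (Global convergence through a thalamic loop):** *Assume (5), that $Z\neq\emptyset$, and that*

$$\sigma^\top s(\sigma)-a(z^*)^\top e\ge2K\|e\|^2\qquad\forall x\in[0,1]^n,\ z^*\in Z.\tag{11}$$

*Then all solutions of (4) satisfy (3), with constants independent of the initial condition and of $\delta_0$.*

*Proof.* Let $z^*=z^*(t)$ be the point of $Z$ nearest to $z$. Put $\tilde z=z-z^*$, $\omega=Q^\top e$ and $\ell=-a(z^*)^\top e$. Since $e_{S^c}\ge0$, we have $\ell\ge0$. Also,

$$a(z)^\top e+\omega^\top\tilde z=-\ell.\tag{12}$$

Consider

$$V=V_0+\frac{\tau_T}{2\kappa}\|\tilde z\|^2+\frac{\tau_P}{2g}\|\tilde y\|^2.$$

We first bound $\dot V$. The projection inequality for the integrating nodes reads $(\kappa\omega-\tau_T\dot z)^\top(\tilde z+\tau_T\dot z)\ge0$. As $Z$ is convex, $\frac d{dt}\frac12\|\tilde z\|^2=\tilde z^\top\dot z$. Therefore

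$$\frac d{dt}\frac{\tau_T}{2\kappa}\|\tilde z\|^2\le\omega^\top\tilde z+\frac\kappa4\|\omega\|^2\le\omega^\top\tilde z+\frac14\|e\|^2 .$$

For the proportional nodes,

$$\frac d{dt}\frac{\tau_P}{2g}\|\tilde y\|^2=\frac1g\tilde y^\top(s-\tilde y)\le\frac12\sigma^\top s-\frac1{2g}\|\tilde y\|^2 .$$

Adding these inequalities to (8), and using (11) and (12), gives

$$\dot V\le-E+O(\|\delta\|),\qquad E=\frac\ell2+\frac34\|e\|^2+\frac\beta\theta\Gamma+\frac{\|\tilde y\|^2}{2g}.\tag{13}$$

We next bound $V$ in terms of $E$. By Hoffman's theorem [24], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints. Now $a(z)$ is bounded, $0<x_i^*<1$ on $S$, and $x_i^*=0$ on $S^c$. Thus the violation of the constraint on $a_i$ is at most a constant times $|[x_i^*+a_i]_0^1-x_i^*|$. By (6) and $[v]_0^1-x^*=e+D\dot e$,

$$\|\tilde z\|=O\big(\|[x^*+a]_0^1-x^*\|\big)=O\big(\|e\|+\|\dot e\|+\|\tilde y\|+\|\delta\|\big).$$

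Hence $\|\tilde z\|^2=O(E+\|\delta\|)$. Writing $-a^\top e=\ell+\omega^\top\tilde z$ in $V_0$, we see that every term of $V$ is $O(E+\|\delta\|)$. By (13) and the comparison lemma, $V(t)\le C_1\exp(-\lambda_1t)$ for some $C_1$ and $0<\lambda_1<1/\tau_T$.

It remains to deduce the decay of $e$. Since $\|\dot e\|\le\sqrt n$,

$$\|e(t)\|^3\le8\sqrt n\int_t^\infty\|e(\xi)\|^2d\xi.\tag{14}$$

The function $V$ is bounded, so (13) makes this integral finite, and (14) gives $e(t)\to0$. The only terms of $V$ that can be negative are $O(\|e\|)$, so $\liminf_{t\to\infty}V(t)\ge0$. Integrating (13) over $[t,\infty)$ now bounds the integral in (14) by $O(\exp(-\lambda_1t))$. This proves (3) with $\lambda=\lambda_1/3$. $\blacksquare$

Condition (11) concerns only errors that are nonnegative outside $S$. This is why it can hold when $P$ and $Q$ have far fewer than $n$ columns.

## V. The Thalamus of Minimal Size

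### A. Thalamocortical Weights

Group $2(k+f)$ thalamic nodes into the pairs $\{1,2\},\{3,4\},\dots$, and set

$$B_{ij}=1-\frac{(-1)^j}{i+j},\qquad 1\le i\le n,\quad 1\le j\le2(k+f).\tag{15}$$

All these weights lie in $[2/3,3/2]$. We write $b_j$ for the $j$th column of $B$. Call $(S,J)$ *matched* if $S$ is a set of cortical nodes with $1\le|S|\le k$ and $J$ is a union of $|S|$ pairs. For such $J$, let $P$ and $Q$ consist of the odd and even columns of $B$ indexed by $J$, respectively.

**Lemma V.1 (Any $|S|$ pairs can select $S$):** *If $(S,J)$ is matched, then:*

1. *there are $\zeta_j\in(0,3/2]$, $j\in J$, such that $\sum_{j\in J}B_{ij}\zeta_j$ equals $1$ for $i\in S$ and exceeds $1$ for $i\notin S$;*
2. *the square matrices $P_S$ and $Q_S$ are invertible.*

*Proof.* For the first claim, expand in partial fractions:

$$\psi(t)=\frac{\prod_{i\in S}(t-i)^2}{\prod_{j\in J}(t+j)}=1+\sum_{j\in J}\frac{\rho_j}{t+j},\qquad \rho_j=\frac{\prod_{i\in S}(i+j)^2}{\prod_{l\in J\setminus\{j\}}(l-j)}.$$

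Since $J$ is a union of pairs, the number of its elements below $j$ is even exactly when $j$ is odd. Thus $\rho_j$ has sign $-(-1)^j$. With $\varrho=\sum_j|\rho_j|-1$, this gives

$$\sum_{j\in J}B_{ij}|\rho_j|=\varrho+\psi(i),\qquad i=1,\dots,n.$$

Taking $i\in S$ shows that $\varrho>0$. Set $\zeta_j=|\rho_j|/\varrho$. The claim follows because $\psi$ vanishes on $S$ and is positive on $S^c$. The bound $\zeta_j\le3/2$ follows from the equality on $S$ and $B_{ij}\ge2/3$.

For the second claim, let $J'$ be the odd or the even part of $J$. Suppose that

$$\chi(t)=\sum_{j\in J'}\alpha_j\Big(1\pm\frac1{t+j}\Big)$$

vanishes on $S$, and put $\bar\alpha=\sum_j\alpha_j$. Since $|J'|=|S|$, we must have

$$\chi(t)=\bar\alpha\,\frac{\prod_{i\in S}(t-i)}{\prod_{j\in J'}(t+j)}.$$

Comparing the coefficients of $1/t$ at infinity gives $\bar\alpha\big(\sum_{i\in S}i+\sum_{j\in J'}j\pm1\big)=0$. The second factor is positive. Hence $\bar\alpha=0$, $\chi\equiv0$, and every $\alpha_j$ is zero. $\blacksquare$

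### B. Selective Inhibition and Recruitment

**Theorem V.2 (A universal thalamus with $2(k+f)$ nodes):** *For all $L,\theta\ge1$ and $\tau_T>0$, there is an inhibitory $(k,f)$-universal thalamus of size $2(k+f)$, with $B$ given by (15) and $W_T$ diagonal.*

*Proof.* We choose the circuit, then the cue, and then verify the hypotheses of Theorem IV.2.

*The circuit.* There are finitely many matched $(S,J)$. By Lemma V.1, there are constants $\gamma_1,\gamma_2\ge1$ such that, for all of them and all vectors $e$ and $w$,

$$\|e\|^2\le\gamma_1\big(\|P^\top e\|^2+\|e_{S^c}\|^2\big),\qquad (L+1)\|Q_S^{-1}w\|_1\le\gamma_2\|w\|_\infty.\tag{16}$$

Set

$$g=2K\gamma_1,\qquad G=2gn,\qquad \mu=\max\{1,8L\tau_T\},\qquad \tau_P=\tau_T/\mu,$$

and choose $\kappa>0$ with $\kappa\|B\|^2\le\min\{1,\tau_T/(4\theta)\}$. Then (5) holds. Choose $h\ge5\mu G+g+L$ so large that, for every matched $(S,J)$,

$$h\zeta_j\ge5\mu G+\gamma_2\quad(j\in J),\qquad h\Big(\sum_{j\in J}B_{ij}\zeta_j-1\Big)\ge g+L+2\gamma_2\quad(i\notin S).\tag{17}$$

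Let $m_T=3h\mathbf 1$. For odd $j$, let $(W_T)_{jj}=1-\mu$ and let row $j$ of $C$ be $\mu gb_j^\top$. For even $j$, let $(W_T)_{jj}=1$ and let row $j$ of $C$ be $\kappa b_j^\top$.

*The cue.* Let $x^*\ne0$ have support $S$, and let $|F|\le f$. At least $k$ pairs are intact, so there is a matched $(S,J)$ with $J\cap F=\emptyset$. Put $y_j^*=h\zeta_j$ for odd $j\in J$, and

$$
u_j=\begin{cases}\mu(y_j^*-gb_j^\top x^*),&j\in J\text{ odd},\\ -\kappa b_j^\top x^*,&j\in J\text{ even},\\ -3h-2n(\mu g+\kappa),&j\notin J.\end{cases}
$$

This cue does not depend on the cortex.

*Reduction to (4).* Intact nodes outside $J$ always have nonpositive input. They decay as $\exp(-t/\tau_T)$ and make up the term $\delta$. Even nodes of $J$ obey the equation for $z$ in (4). Odd nodes of $J$ obey

$$\tau_T\dot y_j=-y_j+[\,y_j+\mu(y_j^*+g\sigma_j-y_j)\,]_0^{3h},$$

where $|g\sigma_j|\le G$ and $5\mu G\le y_j^*\le3h-5\mu G$. If $y_j\ge y_j^*+2G$, then $\tau_T\dot y_j\le-\min\{y_j,\mu G\}\le-G$. Symmetrically, $\tau_T\dot y_j\ge G$ if $y_j\le y_j^*-2G$.

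Hence $|y_j-y_j^*|\le2G$ for all $t\ge3h\tau_T/G$. From then on, the argument of the projection is within $5\mu G$ of $y_j^*$, so it is not clipped, and

$$\tau_P\dot y_j=-y_j+y_j^*+g\sigma_j=-y_j+[y_j^*+g\sigma_j]_0^{3h}.$$

After a time independent of the initial condition, the network therefore follows (4), with $s=g\sigma$.

*Verification of (11).* Let $w=((W-I)x^*+c)_S$, so that $\|w\|_\infty\le L+1$. By Lemma V.1, the equation $a_S(z)=0$ has the unique solution

$$z^*=h(\zeta_j)_{j\in J\text{ even}}+Q_S^{-1}w.$$

By (16) and (17), all entries of $z^*$ lie in $[0,3h]$, and $a_i(z^*)\le-g$ for $i\notin S$. Thus $Z=\{z^*\}$. Since $0\le e_{S^c}\le\mathbf 1$,

$$\sigma^\top s-a(z^*)^\top e\ge g\big(\|P^\top e\|^2+\|e_{S^c}\|^2\big)\ge2K\|e\|^2,$$

and Theorem IV.2 gives (3).

Finally, if $x^*=0$, let $J$ consist of one intact odd node $j$ and use the same cue with $y_j^*=2h$. The reduction to (4) is unchanged, and $z$ is absent. As $b_j\ge\mathbf 1$, we have $a\le(L-h)\mathbf 1\le-g\mathbf 1$. Since $g\ge2K$, condition (11) holds again. $\blacksquare$

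**Remark V.3 (Comparison with layer-wise control):** The controls in [3] are at least as numerous as the task-irrelevant nodes, and their input matrices are specific to the task. Theorem V.2 uses one circuit for all tasks in $\mathcal X_k$ and prescribes the recruited rates exactly. It requires neither timescale separation nor stable task-relevant dynamics. Moreover, if corticocortical connections are damaged and the damaged cortex still satisfies (2), the same cue restores the same pattern. $\bullet$

### C. Lower Bounds

A set $\mathcal I$ of cortical nodes is *weakly coupled* with margin $\eta>0$ if

$$W_{ii}+\sum_{l\in A}|W_{il}|\le1-\eta\qquad\text{for all } i\in\mathcal I,\ A\subseteq\mathcal I\setminus\{i\},\ |A|\le2k.\tag{18}$$

This restricts only the weights within $\mathcal I$. Example VII.2 gives broad conditions under which such sets exist.

**Theorem V.4 (Lower bounds on thalamic size):** *Suppose a cortex has a weakly coupled set $\mathcal I$ with margin $\eta$ and $|\mathcal I|\ge2k+1$. Consider a thalamus of size $p$, with weights of any sign, that is $(k,f)$-adequate for it. Then:*

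1. *at least $2(k+f)$ thalamic nodes project to $\mathcal I$;*
2. *$\binom{|\mathcal I|}{k}\le(1+4U/\eta)^p$.*

*Proof.* For any cue, $x$ and $x_T$ are bounded and Lipschitz in time, so $\dot x$ is Lipschitz. If $x(t)\to x^*$, Barbalat's lemma [23] gives $\dot x\to0$. Any limit point $z$ of $x_T(t)$ then satisfies

$$x^*=[Wx^*+c+h\mathbf 1-Bz]_0^1,\qquad 0\le z\le m_T,\qquad z_F=0.$$

For $S\subseteq\mathcal I$ with $|S|\le k$ and a lesion with $|F|\le f$, let $z^{S,F}$ be such a vector for $x^*=\frac12\mathbf 1_S$. For any two such choices $(S,F)$ and $(S',F')$, and any $i\in S\setminus S'$,

$$(Bz^{S,F})_i=c_i+h+\frac12\Big(\sum_{l\in S}W_{il}-1\Big),\qquad (Bz^{S',F'})_i\ge c_i+h+\frac12\sum_{l\in S'}W_{il}.$$

By (18), the second quantity exceeds the first by at least $\eta/2$. Hence there are thresholds $\vartheta_i$, independent of $S$ and $F$, such that

$$(Bz^{S,F})_i\le\vartheta_i-\frac\eta4\quad(i\in S),\qquad (Bz^{S,F})_i\ge\vartheta_i+\frac\eta4\quad(i\in\mathcal I\setminus S).\tag{19}$$

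For the first claim, we may assume $|\mathcal I|=2k+1$. Let $p'$ be the number of nonzero columns of $B_{\mathcal I}$, and select $\min\{p',2k-2\}$ of them. The vectors in $\mathbb R^{\mathcal I}$ orthogonal to these columns and to $\vartheta$ form a space of dimension at least two. The median of the entries is an odd continuous function on the unit sphere of this space, which is connected. It therefore vanishes at some $w\ne0$. Such a $w$ has at most $k$ positive and at most $k$ negative entries.

Let $S=\{i:w_i>0\}$. By (19), for every $F$ with $|F|\le f$,

$$(B_{\mathcal I}^\top w)^\top z^{S,F}=\sum_{i\in\mathcal I}w_i\big((Bz^{S,F})_i-\vartheta_i\big)<0 .$$

Since $z^{S,F}$ is nonnegative and vanishes on $F$, the vector $B_{\mathcal I}^\top w$ has a negative entry outside every such $F$. It thus has at least $f+1$ negative entries. The same argument for $-w$ gives $f+1$ positive entries. None of these entries corresponds to a selected column, so

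$$p'\ge\min\{p',2k-2\}+2f+2,$$

which forces $p'\ge2(k+f)$.

For the second claim, consider the vectors $B_{\mathcal I}z^{S,\emptyset}$ with $|S|=k$. They lie in a space of dimension at most $p$, have $\infty$-norm at most $U$, and are pairwise at least $\eta/2$ apart in that norm by (19). The open balls of radius $\eta/4$ around them are disjoint and lie in a ball of radius $U+\eta/4$. Comparing volumes within that space gives the bound. $\blacksquare$

**Corollary V.5 (Exact size of the minimal thalamus):** *For all $n\ge2k+1$, $L,\theta\ge1$ and $\tau_T>0$, the minimum size of a $(k,f)$-universal thalamus is $2(k+f)$. This is also the minimum size of a $(k,f)$-adequate thalamus for each individual cortex with a weakly coupled set of $2k+1$ nodes. Furthermore, every universal thalamus satisfies*

$$p\,\log(1+4U)\ge k\log(n/k).\tag{20}$$

*Proof.* Combine Theorems V.2 and V.4. For the statements on universal thalami, use the cortex $W=0$, $c=0$, $D=I$. It belongs to $\mathcal C$, and its $n$ nodes are weakly coupled with margin $1$. $\blacksquare$

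## VI. The Thalamus with Bounded Control Magnitude

By (20), a universal thalamus of fixed size needs inhibition that grows at least as a power of $n$. We now show that a logarithmically larger circuit avoids this growth. It also compensates for lesions without being told about them.

**Theorem VI.1 (Bounded magnitude, failsafe operation and convergence time):** *Let $\tau_T\le1/(8L)$ and $\epsilon\in(0,1]$. There is an inhibitory $(k,f)$-universal thalamus with the following properties.*

1. *Its size is $O(k\log(n/k)+kf)$, with an absolute implied constant.*
2. *Its tonic excitation and control magnitude satisfy $h\le U\le5280\,\theta L^2$.*
3. *Its cue is an affine function of $x^*$ that does not depend on the lesion.*
4. *For every cortex in $\mathcal C$, target in $\mathcal X_k$, lesion with $|F|\le f$, and initial condition,*

$$\|x(t)-x^*\|_1\le32n\exp\Big(-\frac t{2\theta}\Big)+\epsilon,\qquad t\ge0.\tag{21}$$

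*Proof.* Let $d=\lceil\log_2(n/k)\rceil+8+1296f$ and $q=2^{17}kd$. Let $A\in\{0,1/d\}^{n\times q}$ be the matrix of Lemma A.1 in the Appendix. Set

$$M=1296K,\qquad M'=24K,\qquad h=M+M',\qquad g=48qM/\epsilon,$$

and choose $\kappa>0$ with $\kappa\|A\|^2\le\min\{1,\tau_T/(4\theta)\}$. The thalamus has $2q$ nodes, with $B=[A\ \ A]$ and

$$
C=\begin{bmatrix}gA^\top\\ \kappa A^\top\end{bmatrix},\quad
W_T=\begin{bmatrix}0&0\\0&I\end{bmatrix},\quad
m_T=\begin{bmatrix}2M\mathbf 1\\2M'\mathbf 1\end{bmatrix},\quad
u=\begin{bmatrix}M\mathbf 1\\0\end{bmatrix}-Cx^*.
$$

Since $A\mathbf 1=\mathbf 1$, we have $U=2M+2M'=5280\,\theta L^2$. Properties 1–3 follow, once we show that this cue achieves (3).

After a lesion, the network is (4) with $\delta=0$, $\tau_P=\tau_T$ and $y^*=M\mathbf 1$, and (5) holds. The matrices $P$ and $Q$ are copies of $A$ with at most $f$ columns deleted in total. Each column contributes at most $\|e\|_1/d$ to $\|A^\top e\|_1$. Let $S$ be the support of $x^*$. Since $1/11-f/d\ge1/12$, Lemma A.1 gives

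$$\|e\|_1\le12\min\{\|P^\top e\|_1,\|Q^\top e\|_1\}\qquad\text{whenever } e_{S^c}\ge0.\tag{22}$$

*Existence of an equilibrium.* Write $a(z)=a_0-Q\xi$, where $\xi=z-M'\mathbf 1$ and

$$a_0=(W-I)x^*+c+M(\mathbf 1-P\mathbf 1)+M'(\mathbf 1-Q\mathbf 1).$$

Then $\|a_0\|_\infty\le L+1+Mf/d\le2K$, and $\|a(z)\|_\infty\le26K$ throughout the state space. Let $\mathcal E=\{e:e_{S^c}\ge0,\ \|e\|_1\le1\}$. The minimax theorem and (22) give

$$\min_{\|\xi\|_\infty\le M'}\ \max_{e\in\mathcal E}\ e^\top(a_0-Q\xi)=\max_{e\in\mathcal E}\big(e^\top a_0-M'\|Q^\top e\|_1\big)\le0.$$

For a minimizing $\xi$, the vector $a_0-Q\xi$ therefore vanishes on $S$ and is nonpositive on $S^c$. Thus $Z\ne\emptyset$.

*Verification of (11).* We have $\sigma^\top s=\sum_j\min\{g\sigma_j^2,M|\sigma_j|\}$. Split the indices according to which term attains the minimum. One of the two groups carries at least half of $\|\sigma\|_1$, so

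$$\sigma^\top s\ge\min\Big\{\frac{g\|\sigma\|_1^2}{4q},\frac{M\|\sigma\|_1}2\Big\}\ge54K\|e\|^2 .$$

The last step uses (22), $\|e\|_1\ge\|e\|$ and $\|e\|_1\ge\|e\|^2$. Since $-a(z^*)^\top e\ge0$ for $z^*\in Z$, condition (11) holds. Theorem IV.2 now gives universality.

*Convergence time.* Put $\Lambda=M\|\sigma\|_1$ and $\Delta=qM^2/g=M\epsilon/48$. The definitions of $s$ and $\Phi$ give

$$\sigma^\top s\ge\Lambda-\Delta,\qquad \Lambda-\Delta/2\le\Phi\le\Lambda,\qquad |\sigma^\top\tilde y|\le\Lambda.$$

By (22), we also have $|a^\top e|+K\|e\|^2\le27K\|e\|_1\le\Lambda/4$. Since $\tau_P\le\theta/8$, it follows that

$$\tfrac34\theta\Lambda-\theta\Delta\le V_0\le\theta\|e\|^2+\tfrac32\theta\Lambda+\beta\Gamma.\tag{23}$$

Lemma IV.1 then yields

$$\dot V_0\le-\tfrac34\Lambda-\|e\|^2-\frac\beta\theta\Gamma+\Delta\le-\frac{V_0}{2\theta}+\Delta .$$

To bound $V_0(0)$, note that $\Lambda\le Mn$ and $|\tau_i\dot e_i|\le1$. By (6),

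$$\Gamma\le\tfrac n2+\|v\|_1\le n\big(\tfrac32+26K+L+M\big)\le\tfrac32Mn.$$

As $\beta\le\theta/4$, (23) gives $V_0(0)\le2\theta Mn$. Hence

$$V_0(t)\le2\theta Mn\exp(-t/(2\theta))+2\theta\Delta.$$

On the other hand, (22) and (23) give $V_0\ge\theta M\|e\|_1/16-\theta\Delta$. These two inequalities imply (21). $\blacksquare$

**Remark VI.2 (Optimality and cost):** For fixed $L,\theta$ and $f=O(\log(n/k))$, the size in Theorem VI.1 matches (20) up to a constant factor. The rate in (21) is optimal up to a factor of two. Indeed, $\tau_i\dot x_i\ge-x_i$ under any control, so $D=\theta I$ and $x(0)=\mathbf 1$ force $\|x(t)-x^*\|_1\ge(n-k)\exp(-t/\theta)$. The accuracy $\epsilon$ affects neither $p$ nor $U$. It is paid for in the corticothalamic gain $g$, which is proportional to $p/\epsilon$. The numerical constants are large and have not been optimized. $\bullet$

**Remark VI.3 (Recruitment to a trajectory):** The same circuit follows slowly varying targets $x^*(t)\in\mathcal X_k$, even if their support changes, under slowly varying inputs $c(t)$ that satisfy (2) at each time. Let $t_1=2\theta\log(32n/\epsilon)$. On $[t-t_1,t]$, compare the solution with that of the system frozen at $(x^*(t),c(t))$ and started from the same state. By (21) and Gronwall's inequality, $\|x(t)-x^*(t)\|_1\le3\epsilon$ for all $t\ge t_1$, provided $x^*(\cdot)$ and $c(\cdot)$ have sufficiently small Lipschitz constants. $\bullet$

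## VII. Quantitative Comparison of Local and Thalamic Control

**Example VII.1 (Two thalamic nodes select any one cortical node):** Let $k=1$ and $f=0$. Row $l$ of (15) is $(r_l,1/r_l)$, where $r_l=(l+2)/(l+1)$. To recruit node $i$, Lemma V.1 gives $\zeta=\frac12(1/r_i,\ r_i)$. The nominal inhibition of node $l$ is then

$$\frac h2\Big(\frac{r_l}{r_i}+\frac{r_i}{r_l}\Big).$$

This balances the tonic excitation at $l=i$ and exceeds it at every other node. Small deviations of the two thalamic rates stabilize node $i$ and cancel its unknown input. The mechanism works for every $n$. $\bullet$

**Example VII.2 (Cortices for which the bound is exact):** Suppose $W_{ii}\le1-2\eta$ for all $i$, with $\eta>0$, so that no node sustains itself. A weakly coupled set of $2k+1$ nodes exists in each of the following cases.

- The network is star-connected with at least $2k+1$ layers. Take one node from each layer.
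- The network is hierarchical with at least $4k+1$ layers. Take one node from every other layer.
- The topology is arbitrary, $\|W\|\le L$, and $n\ge(2k+1)(1+8k^2L^2/\eta^2)$.

For the last case, join $i$ and $l$ if $|W_{il}|$ or $|W_{li}|$ exceeds $\eta/(2k)$. Rows and columns of $W$ have norm at most $L$, so this graph has maximum degree at most $8k^2L^2/\eta^2$. It thus has an independent set of size $2k+1$, which satisfies (18).

For all these cortices, knowing the weights and using time-varying cues would not save a single thalamic node over Theorem V.2. $\bullet$

**Example VII.3 (A shared hub versus local inhibition):** Suppose the cortex has $N$ layers, each containing a weakly coupled set of $2k+1$ nodes. Replace the thalamus by local circuits, so that each control node projects to one layer only. Applying Theorem V.4 in each layer shows that at least $2N(k+f)$ control nodes are needed, even if they observe the whole cortex and communicate freely. A thalamus that projects to all layers needs $2(k+f)$. When the control magnitude is unrestricted, the hub therefore reduces the number of control nodes by a factor of at least $N$. $\bullet$

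## VIII. Conclusions

We have determined the size of the smallest thalamus that achieves selective inhibition and recruitment of sparse, unsaturated patterns in an unknown linear-threshold cortex with known parameter bounds. Given enough tonic excitation and a cue that may depend on the lesion, it needs two nodes for each recruited population and two for each lesion to be tolerated. Bounding the control magnitude forces order $k\log(n/k)$ nodes, and a sufficiently fast thalamus attains this order while tolerating $O(\log(n/k))$ unknown lesions. Both constructions use nodes whose self-excitation exactly cancels their leak, an idealization familiar from models of neural integrators [25]. Future work could address transmission delays, the optimal dependence on $f$ at bounded magnitude, and whether such circuits can arise from synaptic plasticity.

## Appendix

We derive the property of expander graphs used in Section VI. Consider a bipartite graph with $n$ left vertices, each of degree $d$, and $q$ right vertices. Let $A\in\{0,1/d\}^{n\times q}$ be its adjacency matrix divided by $d$. Suppose that every set of $r\le2k$ left vertices has at least $(1-\alpha)dr$ neighbors, where $\alpha<1/6$. The robust null space property [14], [15, Ch. 13] states that, for all $e\in\mathbb R^n$ and $|S|\le k$,

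$$(1-4\alpha)\|e_S\|_1\le2\alpha\|e_{S^c}\|_1+\|A^\top e\|_1.\tag{24}$$

**Lemma A.1 (Expanders detect one-sided errors):** *Let $d\ge\log_2(n/k)+8$ be an integer and $q=2^{17}kd$. There is $A\in\{0,1/d\}^{n\times q}$ with $A\mathbf 1=\mathbf 1$ such that $\|e\|_1\le11\|A^\top e\|_1$ whenever $|S|\le k$ and $e_{S^c}\ge0$.*

*Proof.* Let each left vertex choose $d$ distinct neighbors uniformly at random, independently of the other vertices. Fix a set of $r\le2k$ left vertices and expose its $rd$ edges one at a time. Each edge hits a previously hit vertex with conditional probability at most $rd/q=2^{-16}r/(2k)$. The probability of at least $rd/8$ such repetitions is therefore at most

$$2^{rd}(rd/q)^{rd/8}\le2^{-rd}\big(r/(2k)\big)^r .$$

There are at most $(3n/r)^r$ such sets, so the total failure probability is at most $\sum_{r\ge1}(3/512)^r<1$. Hence a graph with $\alpha=1/8$ exists, and (24) becomes

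$$\|e_S\|_1\le\tfrac12\|e_{S^c}\|_1+2\|A^\top e\|_1 .$$

If $e_{S^c}\ge0$, then $A\mathbf 1=\mathbf 1$ gives

$$\|e_{S^c}\|_1=\mathbf 1^\top A^\top e-\mathbf 1^\top e_S\le\|A^\top e\|_1+\|e_S\|_1.$$

Together these yield $\|e_S\|_1\le5\|A^\top e\|_1$ and $\|e_{S^c}\|_1\le6\|A^\top e\|_1$. $\blacksquare$
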